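# The Price of Anchor Pairs in Life-Long Learning and Autoencoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A life-long learner tries to keep a small set of reusable features so that it seldom has to learn a task from scratch. Balcan, Blum and Vempala showed that this is possible when the tasks are conjunctions of $k$ hidden monomials over $n$ variables, each with its own anchor variable: it suffices to keep $k$ features and to learn $n^2+k$ tasks from scratch. In this work we show that this guarantee fails once an anchor may be a *pair* of variables, and we determine by how much. For $n$ quasi-polynomial in $k$, every deterministic learner that keeps $K$ monomial features, regardless of its running time, can be made to learn $2^{\tilde\Omega(k^2/K)}$ tasks from scratch. Conversely, $nk\,2^{O(k^2/K)}$ is achievable with no anchors at all. We also show that their sparse Boolean autoencoder is optimal in all three of its parameters. Beating its logarithmic loss in size or in sparsity is NP-hard under randomized reductions, already for anchor pairs. Under Gap-ETH, the exponent of its running time must grow linearly with the size of the anchors.

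## 1 Introduction

A system that meets many related tasks should be able to extract their common parts and reuse them. Two quantities measure how well it does so: the size of the representation it keeps, and the number of tasks for which that representation turns out to be inadequate. In this paper we determine the trade-off between these quantities for the Boolean representations of Balcan, Blum and Vempala [BBV15].

Specifically, each target is a conjunction over $n$ variables and is a product of some of $k$ unknown monomials, called metafeatures. The learner keeps its own list of monomials. It pays one unit, for learning from scratch, whenever the next target is not a product of monomials on the list. If every hidden metafeature has an *anchor variable* that occurs in no other, the algorithm of [BBV15] keeps $k$ monomials and pays at most $n^2+k$. That paper also introduces the weaker *$c$-anchor-set* assumption, under which a metafeature is signalled by $c$ variables appearing together. In this case its offline algorithm still finds a nearly smallest representation, but its online algorithm keeps about $n^c$ monomials. It is natural to expect that the online representation can be made small as well.

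We start by showing that it cannot, even for $c=2$ and with unlimited computation (Theorem 1). Together with an upper bound that needs no anchors (Theorem 2), this shows that the optimal cost of a learner with $K$ monomials satisfies
$$
\exp\!\Big(\frac{k^2}{K\,\mathrm{polylog}\,k}\Big)\;\le\;\text{cost}\;\le\;3nk\cdot 4^{k^2/K}
$$
for $k\le K\le k^2/\mathrm{polylog}\,k$ and a suitable $n=2^{O(\log^4k)}$. If $n$ is only polynomial in $k$, the same holds with $k^\delta$ in place of $\mathrm{polylog}\,k$, for any fixed $\delta>0$. Thus a representation of nearly the right size incurs nearly exponential cost, and polynomial cost requires $k^{2-o(1)}$ metafeatures. For comparison, we show that with anchor variables and $K=k$ the optimal cost is $(1\pm o(1))nk$ whenever $\log n\ll k\ll n$ (Theorem 3).

These bounds concern an adversary who knows the current list of monomials. They therefore apply to every deterministic learner, such as the online algorithm of [BBV15]. Some restriction of this kind is necessary (Note 2).

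We then turn to the offline problem. Given a set $\mathrm{TS}$ of images satisfying the $c$-anchor-set assumption, Theorem 5 of [BBV15] builds a Boolean autoencoder in time $\mathrm{poly}(n^c,|\mathrm{TS}|)$. Its size and sparsity exceed those of the hidden autoencoder by a factor $O(\log(n|\mathrm{TS}|))$. In Section 4 we show that neither logarithm can be improved, even if $c=2$ and the output need not have anchors. We also show that the exponent of the running time must be $\Omega(c)$, even if a small polynomial loss is allowed.

### 1.1 Related Work

Anchor variables are modelled on the anchor words of [AGM12]. Later work on life-long learning treats linear and neural features [CLV22], general function classes [WZV25], and the cost of evaluating features [BBN17]. For linear features under well-behaved distributions, $O(k)$ features suffice [CLV22], in contrast with what we find here. We know of no earlier lower bound under the anchor-set assumption.

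The size of a smallest representation is the Boolean rank of the target matrix; see [Par26] for a survey. The closest precursor of Theorem 1 comes from group testing. For $n\ge t^2$, the complements of all $t$-subsets of $[n]$ have Boolean rank $\Omega(t^2)$ [DR82], while any $m$ of them have rank $O(t\log(mn))$ by random pooling. This yields cost $2^{\Omega(k/\sqrt K)}/n$ without anchors. Up to logarithms, Theorem 1 squares that exponent, which makes it optimal, and it holds with anchor pairs. Whether large rank is witnessed by small submatrices has been studied for non-negative rank and partition number by Hrubeš [Hru24]. The connection between such witnesses and the cost of learning is in the spirit of Angluin's approximate fingerprints [Ang90].

Boolean rank is NP-hard [Orl77], even to approximate within $n^{1-\epsilon}$ [CHHK14]. Such a gap cannot persist under the anchor-set assumption, so a different reduction is needed. Ours starts from Orlin's encoding of coloring and from the idea of sharing overhead among many copies [Sim90, CHHK14]. Other borrowed ideas are credited where they are used.

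## 2 Preliminaries

We identify a conjunction, or a black-and-white image, with its set of variables. Multiplying monomials and superimposing images then both mean taking unions. A family $M$ of sets *generates* $T$ if $T$ is the union of the members of $M$ that it contains. The following restates Definition 1 of [BBV15].

**Definition 1.** Let $M$ generate every target in $\mathrm{TS}$. The *sparsity* of $M$ is the largest number of its members contained in one target. We call $M$ *$c$-anchored* if each $F\in M$ has a subset $y_F$ of size at most $c$ such that every target containing $y_F$ contains $F$. We say that $M$ has *anchor variables* if each member has a variable lying in no other member.

In the *online problem*, each round begins with the learner proposing at most $K$ subsets of $[n]$. The adversary sees them and reveals a target, and the learner pays 1 if its proposal does not generate that target. The whole sequence of targets must be generated by a family $M$ with $|M|\le k$. We write $\mathrm{cost}(n,k,K)$ for the smallest total payment a learner can guarantee. We write $\mathrm{cost}_2$ if $M$ must be 2-anchored, and $\mathrm{cost}_{\rm var}$ if it must have anchor variables. Clearly $\mathrm{cost}_{\rm var}\le\mathrm{cost}_2\le\mathrm{cost}$.

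We use two standard tail bounds. If $X$ is binomial with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\mu$ (Chernoff). If $f$ is 1-Lipschitz for Hamming distance on the uniform cube $\{\pm1\}^d$, then each of the events $f\ge\mathbb Ef+x$ and $f\le\mathbb Ef-x$ has probability at most $e^{-2x^2/d}$ (McDiarmid).

## 3 Life-long Learning of Monomials with Anchor Pairs

We construct a family of targets that no $K$ sets generate, although any $\exp(\tilde\Omega(k^2/K))$ of them are generated by $k$ metafeatures with anchor pairs.

Each target has a special variable $p$ and a small set $Z$ of missing variables, which we call holes. A fixed base family generates everything in the target except $p$. There is also a pool of optional metafeatures, many of which add $p$ without filling a hole. A small random part of the pool therefore serves exponentially many targets. To defeat a proposal, we put a hole in each of its sets that contains $p$. The difficulty is to do this for arbitrary sets, while the holes still avoid much of the pool and remain spread out enough for the base family to work.

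Let $\ell=\lceil\log_2k\rceil$ and fix an integer $1\le s\le\ell$. The reader may take $s=1$; larger values reduce the number of variables. Put
$$
b=\lceil384(\ell/s)^3\rceil,\qquad d=bs,\qquad \eta=\frac{s}{8\ell},\qquad \beta=\frac{e^{-3s}}4,\qquad \Lambda=100e^{3s}b^3\ell,\qquad \Gamma=64\Lambda^2 .
$$
Assume $k\le K\le k^2/\Gamma$, and put $t=\lfloor k/\Lambda\rfloor$ and $U=\lceil8K/t\rceil$. Since $k\ge\Gamma$, we have $t\ge k/(2\Lambda)$, and so $8K\le t^2$. Hence
$$
U\le t\le k/100,\qquad U\le 16K/t\le32\Lambda K/k. \tag{1}
$$

Call two points of $\{\pm1\}^d$ *opposite* if they agree in at most $\eta d$ coordinates. We begin with a helper lemma. Part (a) is a weak form of Kleitman's diameter theorem [Kle66], and part (b) uses the Gaussian rounding of [KMS98].

**Lemma 1.**

(a) A subset of $\{\pm1\}^d$ with no opposite pair has density at most $k^{-3}$.

(b) Let $W=\lceil4d(t+1)/\beta\rceil$. There are sets $A_1,\dots,A_W\subseteq\{\pm1\}^d$ such that, for every point $v$ and every set $Y$ of at most $t$ points opposite to $v$, at least $\beta W$ indices $\omega$ satisfy $v\in A_\omega$ and $A_\omega\cap Y=\emptyset$.

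**Proof.** (a) Let $I$ be a nonempty set with no opposite pair, and let $f$ be the Hamming distance to $I$. Then $f=0$ on $I$ and $f>\eta d$ on $-I$. These two sets have the same density, and one of them lies in a tail at distance at least $\eta d/2$ from $\mathbb Ef$. The density is therefore at most $e^{-\eta^2d/2}\le e^{-3\ell}\le k^{-3}$.

(b) Let $\xi$ be a standard Gaussian vector and let $A=\{x:\xi\cdot x\ge\sqrt{sd}\}$. Integrating the normal density over $[\sqrt s,\sqrt s+1]$ gives
$$\Pr[v\in A]\ge e^{-2s}/\sqrt{2\pi}\ge e^{-3s}.$$
If $w$ is opposite to $v$, then $\|v+w\|^2\le4\eta d$, so
$$
\Pr[v,w\in A]\le\Pr\big[\xi\cdot(v+w)\ge2\sqrt{sd}\,\big]\le e^{-s/(2\eta)}=e^{-4\ell}.
$$
Thus $A$ contains $v$ and avoids $Y$ with probability at least $e^{-3s}-te^{-4\ell}\ge2\beta$. Take $W$ independent copies of $A$. The conclusion fails for a given $(v,Y)$ with probability at most $e^{-\beta W/4}\le e^{-d(t+1)}$. There are at most $2^{d(t+1)}$ pairs $(v,Y)$, so some outcome works for all of them. ∎

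### 3.1 The Hard Targets

**Variables.** Let $Q=\{\pm1\}^s\times[4bt]$ be an alphabet, and call the first component of a symbol its *type*. The *main variables* are $V=[U]\times Q^b$. They form $U$ *blocks* $V_u=\{u\}\times Q^b$. For $z\in V$, write $z_1,\dots,z_b$ for its symbols and $\phi(z)\in\{\pm1\}^d$ for the concatenation of their types. Two main variables are *opposite* if their images under $\phi$ are.

Since $U,|Q|\le k$, we have $|V|\le k^{b+1}$. Give the main variables distinct binary names of length $2b\ell$. A *bucket* is a set $\{z\in V:z_j=a\}$, where $j\in[b]$ and $a\in Q$. Fixing the value of one bit of the name selects a *half* of the bucket, so each bucket has $4b\ell$ halves.

There are also auxiliary variables: a private *tag* for each half of each bucket, a variable $\sigma_u$ for each $u\in[U]$, and a variable $\tau_\omega$ for each $\omega\in[W]$.

**Metafeatures.** The base family $\mathcal B$ consists of the halves, each together with its tag, and the singletons $\{\sigma_u\}$ and $\{\tau_\omega\}$. Its size is
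$$
4b^2\ell|Q|+U+W\le16\cdot2^sb^3\ell t+t+33e^{3s}b\ell t\le\Lambda t/2\le k/2. \tag{2}
$$
This is also the number of auxiliary variables, so there are at most $k^{b+2}$ variables in all. The optional metafeatures are
$$
G_{u,\omega}=\{\sigma_u,\tau_\omega\}\cup\{z\in V_u:\phi(z)\in A_\omega\}.
$$

**Targets.** Let $p\in V_u$ and $Z\subseteq V\setminus\{p\}$. The pair $(p,Z)$ is *admissible* if:

- **(A1)** every bucket that does not contain $p$ contains at most one element of $Z$;
- **(A2)** $Z\cap V_u$ has at most $t$ elements, all of them opposite to $p$.

An index $\omega$ is *good* for the pair if $A_\omega$ contains $\phi(p)$ and avoids $\phi(Z\cap V_u)$. By Lemma 1(b), at least a $\beta$ fraction of the indices are good. The target $T(p,Z)$ consists of:

- the variables $p$ and $\sigma_u$;
- the variable $\tau_\omega$ for every good $\omega$;
- every half that avoids $Z$ and belongs to a bucket not containing $p$, together with its tag.

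Let $\mathcal T$ be the family of these targets over all admissible pairs.

The target $T(p,Z)$ contains $p$ and avoids $Z$. Moreover,
$$
V_u\setminus Z\subseteq T(p,Z). \tag{3}
$$
Indeed, any $w\in V_u\setminus Z$ other than $p$ differs from $p$ in some symbol, so it lies in a bucket that does not contain $p$. By (A1) this bucket has at most one hole. Since names are distinct, some half of the bucket contains $w$ and no hole.

**Lemma 2.** Any collection of at most $\exp(k^2/(\Gamma K))$ targets from $\mathcal T$ is generated by a 2-anchored family of at most $k$ metafeatures.

**Proof.** Let $h=\lfloor k/(2U)\rfloor$. By (1),
$$
\beta h\ge\frac{\beta k}{4U}\ge\frac{k^2}{512e^{3s}\Lambda K}>\frac{k^2}{\Gamma K}.
$$
Form $\Omega$ by drawing $h$ indices from $[W]$ uniformly and independently. A given target has no good index in $\Omega$ with probability at most $e^{-\beta h}$. By a union bound, we can fix an $\Omega$ that contains a good index for every target in the collection. Let
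$$
M=\mathcal B\cup\{G_{u,\omega}:u\in[U],\ \omega\in\Omega\}.
$$
By (2), $|M|\le k$.

Each tagged half is anchored by its tag, and each singleton by itself. If $T(p,Z)$ contains $\{\sigma_u,\tau_\omega\}$, then $p\in V_u$ and $\omega$ is good. In that case $G_{u,\omega}$ contains $p$ and avoids $Z$, so $G_{u,\omega}\subseteq T(p,Z)$ by (3). Thus $\{\sigma_u,\tau_\omega\}$ is an anchor for $G_{u,\omega}$.

Finally, $T(p,Z)\setminus\{p\}$ is a union of base sets, and $p$ is supplied by $G_{u,\omega}$ for any good $\omega\in\Omega$. ∎

### 3.2 Defeating an Arbitrary Proposal

We will add holes one at a time. To preserve (A1), a new hole must avoid the symbols of earlier holes, except where those symbols agree with $p$. The next lemma says that this is almost always possible, however the earlier holes were chosen.

Let $F\subseteq V$. Call $p\in F\cap V_u$ *stuck in $F$* if there are sets $X_1,\dots,X_b\subseteq Q$, with $|X_j|\le2t$ and $p_j\notin X_j$, such that every $z\in F\cap V_u$ opposite to $p$ has $z_j\in X_j$ for some $j$.

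**Lemma 3.** For every $F\subseteq V$, at most a $2k^{-3}$ fraction of $V$ is stuck in $F$.

**Proof.** Fix a block $V_u$. For each position $j$ and each type, select one of the $4bt$ symbols of that type, uniformly and independently. Let $D\subseteq V_u$ consist of the variables whose symbols were all selected. Then $\phi$ maps $D$ bijectively onto $\{\pm1\}^d$. Let $I$ be the set of elements of $F\cap D$ that are opposite to no element of $F\cap D$. By Lemma 1(a), $|I|\le k^{-3}2^d$ for every outcome.

Let $p\in V_u$ be stuck, with witnesses $X_1,\dots,X_b$. It lies in $D$ with probability $2^d/|V_u|$. Condition on this event. A symbol of $X_j$ is then selected at position $j$ with probability $0$ if it has the type of $p_j$, and with probability $1/(4bt)$ otherwise. The witnesses have at most $2bt$ symbols in total, so with probability at least $1/2$ none of them is selected. When this happens, $p\in I$.

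Hence, if a fraction $\rho$ of $V_u$ is stuck, then $\rho2^d/2\le\mathbb E|I|\le k^{-3}2^d$. ∎

**Lemma 4.** For every family $\mathcal F$ of at most $K$ sets there is an admissible pair $(p,Z)$, with $|Z|\le2t$, such that every member of $\mathcal F$ containing $p$ meets $Z$. In particular, $\mathcal F$ does not generate $T(p,Z)$.

**Proof.** To find the pair, we may replace each member of $\mathcal F$ by its intersection with $V$. We first place random holes outside the block of $p$. We then deal individually with the sets that these holes miss.

*Random holes.* Choose $z^1,\dots,z^t\in V$ as follows. Their blocks are uniform and independent. Independently for each position $j$, the symbols $z^1_j,\dots,z^t_j$ form a uniformly random sequence of distinct symbols. No bucket contains two of these variables.

Let $S\subseteq V$ have density $\rho>0$, and let $X$ be the number of $i$ with $z^i\in S$. Then $\mathbb EX=t\rho$. For $i\ne i'$, the pair $(z^i,z^{i'})$ is distributed as two independent uniform variables conditioned on differing in every position. That event has probability at least $1-b/|Q|\ge1-1/(8t)$. Hence $\Pr[z^i,z^{i'}\in S]\le(1+1/t)\rho^2$, and
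$$
\mathrm{Var}\,X\le t\rho+t(t-1)(1+1/t)\rho^2-t^2\rho^2\le t\rho .
$$
By Chebyshev's inequality,
$$
\Pr[\text{no }z^i\text{ lies in }S]\le1/(t\rho). \tag{4}
$$

Now choose $p\in V$ uniformly and independently. Let $V_u$ be its block, and let $Z_0=\{z^1,\dots,z^t\}\setminus V_u$. The pair $(p,Z_0)$ is admissible. Say that $F\in\mathcal F$ *survives* if it contains $p$ and avoids $Z_0$.

Let $F$ have density $\rho$. If $\rho\le2/U$, then $F$ survives with probability at most $2/U$. Otherwise $F\setminus V_u$ has density at least $\rho/2$ for every $u$. By (4), $F$ then survives with probability at most $\rho\cdot2/(t\rho)\le2/U$. So the expected number of survivors is at most $2K/U\le t/4$, and there are more than $t$ survivors with probability at most $1/4$.

By Lemma 3, $p$ is stuck in some member of $\mathcal F$ with probability at most $2K/k^3<1/4$. Fix an outcome in which there are at most $t$ survivors and $p$ is stuck in none of them.

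*Targeted holes.* Start with $Z=Z_0$ and take the survivors $F$ in turn. Put $X_j=\{z_j:z\in Z\}\setminus\{p_j\}$ for each $j$. These sets have size at most $2t$. Since $p$ is not stuck in $F$, some $z\in F\cap V_u$ is opposite to $p$ and satisfies $z_j\notin X_j$ for all $j$. Add $z$ to $Z$. Note that $z\ne p$, since no point is opposite to itself.

Each bucket containing $z$ either contains $p$ or contains no earlier hole, so (A1) is preserved. At most $t$ holes are added in $V_u$, so (A2) holds. At the end, every member of $\mathcal F$ containing $p$ meets $Z$, and so is not contained in $T(p,Z)$. ∎

The lower bound now follows from Lemmas 2 and 4.

**Theorem 1.** Let $\ell=\lceil\log_2k\rceil$ and let $1\le s\le\ell$ be an integer. There is a $\Gamma=O(e^{6s}\ell^{20})$ such that, whenever $n\ge k^{400(\ell/s)^3}$ and $k\le K\le k^2/\Gamma$,
$$
\mathrm{cost}_2(n,k,K)\ge\Big\lfloor\exp\Big(\frac{k^2}{\Gamma K}\Big)\Big\rfloor .
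$$
In particular, the bound holds with $\Gamma=O(\log^{20}k)$ and $n=2^{O(\log^4k)}$. For every fixed $0<\delta<1$ and all large $k$, it also holds with $\Gamma=k^\delta$ and $n=k^{O(1/\delta^3)}$.

**Proof.** The construction uses at most $k^{b+2}\le n$ variables, and $64\Lambda^2=O(e^{6s}\ell^{20})$. For $\lfloor\exp(k^2/(\Gamma K))\rfloor$ rounds, the adversary answers each proposal with the target given by Lemma 4. The learner pays in every round, and the sequence is legal by Lemma 2. The two special cases are $s=1$ and $s=\lceil\delta\ell/10\rceil$. ∎

**Note 1.** The proposal also fails in the PAC sense. Give the task the uniform distribution on the at most $2t+1$ examples in which one variable of $Z\cup\{p\}$ is 0 and all other variables are 1. Every product of proposed monomials either omits $p$ or contains a hole. Its error is therefore at least $1/(2t+1)>1/k$.

### 3.3 A Matching Upper Bound

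We next show that the exponent $k^2/K$ is correct. The algorithm is a version of halving [Lit88] that combines a few samples from the version space, an idea used in [BCG+96]. It is not computationally efficient.

We allow an overcomplete setting, in which there are $N$ hidden metafeatures and each target is a union of at most $k$ of them. Say that an $N$-tuple of sets *explains* $T$ if $T$ is a union of at most $k$ of its entries. Each tuple explains at most $P=\sum_{i\le k}\binom Ni$ targets.

> **Algorithm 1: Life-long learning with $LN$ metafeatures**
>
> 1. Let $\mathcal V$ be the set of all $N$-tuples of subsets of $[n]$, and let $\theta=\frac14P^{-1/L}$.
> 2. In each round:
>    - Call $T$ *popular* if at least a $1-\theta$ fraction of $\mathcal V$ explains it.
>    - Choose $L$ tuples from $\mathcal V$ that between them explain all popular sets, and propose their entries.
>    - Receive the target, and delete from $\mathcal V$ the tuples that do not explain it.

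**Theorem 2.** Algorithm 1 is well defined and pays at most $3nNP^{1/L}$. In particular, for all $K\ge k$,
$$
\mathrm{cost}(n,k,K)\le3nk\cdot4^{k^2/K}.
$$

**Proof.** By double counting, there are at most $P/(1-\theta)\le2P$ popular sets. If $L$ tuples are drawn from $\mathcal V$ uniformly and independently, a given popular set is explained by none of them with probability at most $\theta^L\le1/(4P)$. So the required tuples exist.

The learner pays only for unpopular targets, and each of these multiplies $|\mathcal V|$ by less than $1-\theta$. Initially $|\mathcal V|=2^{nN}$, and the hidden tuple is never deleted. The cost is therefore at most $nN\ln2/\theta\le3nNP^{1/L}$. For the last claim, take $N=k$, $P=2^k$ and $L=\lfloor K/k\rfloor\ge K/(2k)$. ∎

For example, let $K=k^{1+a}$ with $0\le a<1$ fixed, and let $n=k^{400\ell^3}$. Then the logarithm of the optimal cost is $k^{1-a}$ up to polylogarithmic factors, both with anchor pairs and with no anchors.

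**Note 2.** Suppose the targets are fixed in advance and the learner may use private randomness. It can then propose one uniformly random tuple from $\mathcal V$. Its probability of paying in a round is the fraction of $\mathcal V$ deleted in that round, so for $N=k$ its expected cost is at most $nk\ln2$. Theorem 1 therefore cannot extend to this model, and it separates the two models exponentially.

### 3.4 Overcomplete Representations and Anchor Variables

In the overcomplete case, the redundancy that an online learner needs is governed by the sparsity.

**Corollary 1.** Let $N=rk$, let $n\ge rk^{400(\ell/s)^3}$, and let $1\le L\le k/\Gamma$ be an integer, with $s$ and $\Gamma$ as in Theorem 1. Suppose the hidden family is 2-anchored, with size at most $N$ and sparsity at most $k$. Then the optimal cost of a learner with $LN$ metafeatures lies between $\lfloor e^{k/(\Gamma L)}\rfloor$ and $3nN(N+1)^{k/L}$.

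**Proof.** The upper bound is Theorem 2. For the lower bound, take $r$ copies of the construction for $K=Lk$ on disjoint sets of variables. In each round, some copy contains at most $Lk$ of the nonempty proposed sets, and the other proposed sets are useless for its targets. The adversary applies Lemma 4 to that copy. Applying Lemma 2 to every copy gives the hidden family. ∎

With anchor variables, no redundancy is needed. Here we can replace the bound $n^2+k$ of [BBV15] by an asymptotically exact one.

**Theorem 3.** For $k\le n$,
$$
(n-k)\big(k-1-2\lceil\log_2n\rceil\big)\le\mathrm{cost}_{\rm var}(n,k,k)\le nk+k^2 .
$$
The upper bound is achieved by a polynomial-time learner.

The proof is in Appendix A.

## 4 Hardness of Sparse Boolean Autoencoding

We now consider the offline problem. Both of our hardness results pass through graph coloring. We take one copy of the graph for each point of an affine plane, and share the auxiliary metafeatures along lines. This makes their cost negligible, while leaving no way to share a color class between copies.

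**Lemma 5.** Let $G$ be a graph with $v$ vertices, and let $\mathcal A$ be a list of subsets of its vertices. In time polynomial in $v+|\mathcal A|$ one can construct a set of targets $\mathrm{TS}$ and an integer $g$ with the following properties.

(a) Suppose $G$ is covered by $\kappa$ independent sets, each an intersection of at most $c-1$ members of $\mathcal A$. Then $\mathrm{TS}$ is generated by a $c$-anchored family of size at most $g^2(\kappa+2)$.

(b) Every family generating $\mathrm{TS}$ has size and sparsity at least $g^2\chi(G)$.

**Proof.** Let $g$ be a prime between $v+|\mathcal A|$ and $2(v+|\mathcal A|)$. Assign distinct directions in the plane $\mathbb F_g^2$ to the vertices of $G$. Write $\lambda_z(u)$ for the line through the point $u$ in the direction of the vertex $z$.

There is a variable $(u,z)$ for each point $u$ and vertex $z$, a variable $\sigma_u$ for each point, and a variable $\tau_A$ for each $A\in\mathcal A$. For each vertex $z$ and each line $\lambda$ in its direction, let $E_{z,\lambda}$ be $\lambda\times\{z\}$ together with a new private tag. The targets are the set of all variables and, for each point $u$ and vertex $p$, the set
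$$
T(u,p)=\{(u,p),\sigma_u\}\cup\{\tau_A:p\in A\}\cup\bigcup_{\substack{z\ne p\\ z\text{ not adjacent to }p}}E_{z,\lambda_z(u)} .
$$

(a) Take all sets $E_{z,\lambda}$ and all singletons $\{\sigma_u\}$ and $\{\tau_A\}$. There are $vg+g^2+|\mathcal A|\le2g^2$ of these, and each has an anchor of size one. They generate the set of all variables, and they generate each $T(u,p)\setminus\{(u,p)\}$.

For each point $u$ and each independent set $I=\bigcap_iA_i$ in the cover, add the metafeature
$$
\{\sigma_u\}\cup\{\tau_{A_i}\}_i\cup(\{u\}\times I).
$$
Its anchor consists of $\sigma_u$ and the $\tau_{A_i}$. This anchor lies in $T(u',p)$ exactly when $u'=u$ and $p\in I$. In that case the whole metafeature lies in the target, because $I$ is independent, and it supplies $(u,p)$.

(b) For each $(u,p)$, choose a member $F(u,p)$ of the family with $(u,p)\in F(u,p)\subseteq T(u,p)$. Suppose that $F(u,p)=F(u',p')$ for two distinct pairs. Then $(u',p')\in T(u,p)$. So $p$ and $p'$ are distinct and non-adjacent, and $u'\in\lambda_{p'}(u)$. By symmetry, $u\in\lambda_p(u')$. The directions of $p$ and $p'$ differ, so $u=u'$.

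Thus each map $F(u,\cdot)$ is a proper coloring of $G$, and different points $u$ use disjoint sets of colors. The family therefore has at least $g^2\chi(G)$ members. All of them lie in the target consisting of all variables. ∎

### 4.1 Both Logarithmic Factors Are Necessary

We use the hardness of Set Cover in the following form [DS14]. Let $\nu$ be the number of elements plus the number of sets in a feasible instance. For some constant $a_0>0$, it is NP-hard, given the instance and a positive integer $\kappa$, to distinguish $\mathrm{OPT}\le\kappa$ from $\mathrm{OPT}\ge a_0\kappa\ln\nu$.

To apply Lemma 5 we need a graph whose useful independent sets can be listed. We obtain one by a random blow-up followed by deletion of short cycles, as in [Erd59].

**Lemma 6.** Let $q=\nu^{13}$. In randomized polynomial time one can construct a graph $G$ and a list $\mathcal A$ of independent sets such that $q\cdot\mathrm{OPT}$ members of $\mathcal A$ cover $G$, and such that $\chi(G)\ge q(\mathrm{OPT}-1)$ with probability $1-o(1)$.

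**Proof.** Create $16\nu^2q$ tokens for each element $e$. For each set $S\ni e$, give each token $x$ of $e$ an independent uniform label $x_S\in[q]$. The *class* $(S,i)$ consists of the tokens with $x_S=i$. Delete every token that lies on a cycle of length 4 or 6 in the token–class incidence graph. The remaining tokens are the vertices of $G$, and two of them are adjacent if they share no class. Let $\mathcal A$ list the classes, restricted to $G$. They are independent, and the classes of the sets in an optimal cover form a cover of $G$.

Every independent set lies in a class. This is clear for singletons. Otherwise, take two members $x,y$ and a class $A$ containing both. Any member $w\notin A$ would share a class with $x$ and a class with $y$. If these two classes coincided, $x$ and $y$ would lie on a 4-cycle. If they differed, $x,y,w$ would lie on a 6-cycle. Hence some $\chi(G)$ classes cover $G$.

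Few tokens are deleted. Distinct classes containing a common token come from distinct sets. So for $i=2,3$, the expected number of $2i$-cycles is at most $(16\nu^3q)^i\nu^iq^{-i}=O(\nu^{12})$. By Markov's inequality, fewer than $q$ tokens are deleted with probability $1-o(1)$.

A collection of classes is specified by sets $J_S\subseteq[q]$, and there are at most $2^{\nu q}$ collections. For a fixed collection, the tokens of $e$ are uncovered independently, each with probability
$$
\pi_e=\prod_{S\ni e}(1-|J_S|/q).
$$
If $\pi_e\ge1/\nu$, then more than $8\nu q$ tokens of $e$ are uncovered, except with probability $e^{-2\nu q}$. Take a union bound over collections and elements. With probability $1-o(1)$, every collection that covers $G$ has $\pi_e<1/\nu$ for all $e$.

Apply this to a cover of $G$ by $\chi(G)$ classes. Select each set $S$ independently with probability $|J_S|/q$, and then add one set for each element left uncovered. The result is a set cover of expected size at most $\chi(G)/q+1$. ∎

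**Theorem 4.** For every $\delta>0$ there is an $a>0$ for which the following problem is NP-hard under randomized reductions. Given targets $\mathrm{TS}$ over $n$ variables and integers $N$ and $k\le n^\delta$, distinguish between these cases:

1. $\mathrm{TS}$ is generated by a 2-anchored family of size at most $N$ and sparsity at most $k$.
2. Every family generating $\mathrm{TS}$ has size at least $aN\log(n|\mathrm{TS}|)$ and sparsity at least $ak\log(n|\mathrm{TS}|)$.

**Proof.** Apply Lemma 6 and then Lemma 5 with $c=2$, and put $k=g^2(q\kappa+2)$. If $\mathrm{OPT}\le\kappa$, there is a 2-anchored generating family of size at most $k$. If $\mathrm{OPT}\ge a_0\kappa\ln\nu$, then with probability $1-o(1)$ every generating family has size and sparsity at least
$$g^2q(a_0\kappa\ln\nu-1)=\Omega(k\log\nu).$$

Take $r=k^{\lceil1/\delta\rceil}$ copies on disjoint sets of variables, and put $N=rk$. Then $k\le n^\delta$. A nonempty set can be contained in targets of only one copy. So both size bounds are multiplied by $r$, and both sparsity bounds are unchanged. Finally, $n|\mathrm{TS}|$ is polynomial in $\nu$. ∎

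Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither factor in Theorem 5(2) of [BBV15] can be reduced to $o(\log(n|\mathrm{TS}|))$, even if the other guarantee is given up entirely.

### 4.2 The Running Time Is Necessary

We assume randomized Gap-ETH, as stated in [CCK+17]. It asserts that there are $\epsilon_0,\delta_0>0$ for which the following holds. For 3-CNF formulas with $n_0$ variables and $O(n_0)$ clauses, no randomized $O(2^{\delta_0n_0})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates more than an $\epsilon_0$ fraction of the clauses.

**Theorem 5.** Under randomized Gap-ETH there is a $\delta>0$ such that, for every sufficiently large constant $c$, no randomized algorithm with running time $O((n|\mathrm{TS}|)^{\delta c})$ distinguishes between these cases:

1. $\mathrm{TS}$ is generated by a $c$-anchored family of size at most $N$.
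2. Every family generating $\mathrm{TS}$ has size and sparsity at least $N(n|\mathrm{TS}|)^\delta$.

The graph in the proof is a randomized product of the kind used in [BS92, FK98]. Its independent sets are listed by splitting the variables into groups, as in [CHKX06].

**Proof.** Apply the standard reduction from 3-SAT to 3-coloring [GJS76], with a palette triangle, a triangle for each variable, and a constant-size gadget for each clause. For every clause, list the edges of its gadget, of its variables' triangles and of the palette, keeping repetitions. A coloring that is proper on the palette defines an assignment, and this assignment satisfies every clause whose listed edges are all properly colored. A coloring that is improper on the palette violates a listed edge of every clause.

We thus obtain a multigraph $H$ on $h=\Theta(n_0)$ vertices. In the satisfiable case $H$ is 3-colorable. In the other case every 3-coloring violates at least an $\epsilon$ fraction of its edges, for a constant $0<\epsilon\le1/2$.

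Let $r=\lceil h/(c-1)\rceil$ and $\rho=((1-\epsilon)/6)^r$. A *view* is a sequence of $r$ edges of $H$, each with one of the six proper colorings of its endpoints. The vertices of $G$ are $v=\lceil hr/\rho\rceil$ independent uniform views. Two views are adjacent if there is a position $i\in[r]$ at which they give different colors to the same vertex of $H$.

Split the vertices of $H$ into $c-1$ groups of size at most $r$. The list $\mathcal A$ has one member for each group, each coloring $f$ of that group, and each sequence $\pi_1,\dots,\pi_r$ of permutations of the three colors. This member consists of the views that, at every position $i$, agree with $\pi_i\circ f$ on the endpoints lying in the group. Thus $|\mathcal A|\le c\,18^r$.

Suppose $H$ has a proper coloring $f$. For each sequence of permutations, the views that agree with $\pi_i\circ f$ at every position form an independent set, which is an intersection of $c-1$ members of $\mathcal A$. These $6^r$ sets cover $G$.

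In the other case, any independent set of $G$ agrees, position by position, with some colorings $f_1,\dots,f_r$ of $H$. A random view agrees with a fixed sequence of colorings with probability at most $\rho$. The expected number of agreeing views is thus at most $2hr$, and there are $12hr$ or more with probability at most $2^{-12hr}$. There are $3^{hr}$ sequences, so with probability $1-o(1)$,
$$
\chi(G)\ge\frac{v}{12hr}\ge\frac{6^r(1-\epsilon)^{-r}}{12}.
$$

Apply Lemma 5 and put $N=g^2(6^r+2)$. For fixed $c$ and large $h$, both $n|\mathrm{TS}|$ and the time of the reduction are $2^{O(r)}$, and the gap is $2^{\Omega(r)}$. The constants in these exponents do not depend on $c$. So for small $\delta$ the gap exceeds $(n|\mathrm{TS}|)^\delta$, and the supposed algorithm decides the original problem in time $2^{O(h/c)}+2^{O(\delta h)}$. For small $\delta$ and large $c$, this contradicts Gap-ETH. ∎

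## 5 Discussion and Open Problems

The step from one anchor variable to two changes both problems. Offline, an exactly solvable problem becomes one whose best approximation factor is logarithmic. Online, the number of metafeatures that a deterministic learner needs for polynomial cost jumps from $k$ to nearly $k^2$, which is enough even when there are no anchors.

We did not try to optimize the power of the logarithm in Theorem 1. A more substantial question is whether a polylogarithmic loss is possible with only polynomially many variables. Our lower bounds also concern exact reconstruction, or classification error $1/k$, and we do not know the trade-off for constant error. Finally, all our results concern representations by monomials. It would be interesting to prove hardness of sparse autoencoding for arbitrary efficient encoders and decoders.

## A Proof for Anchor Variables

**Proof of Theorem 3.** *Upper bound.* The learner uses the same intersections as the consistency algorithm of [BBV15]. The saving comes from charging payments only to the true anchors.

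The learner stores the targets for which it has paid. Let $I(z)$ be the intersection of the stored targets containing $z$, or $[n]$ if there are none. Write $w\preceq z$ if $z\in I(w)$. This is a preorder, and it only loses pairs over time. Write $w\prec z$ if $w\preceq z$ but not $z\preceq w$. Call $z$ *essential* if some stored target contains $z$ and contains no $w\prec z$. The learner proposes the sets $I(z)$ for essential $z$.

This proposal generates every stored target $T$. Indeed, given $z\in T$, choose a minimal $w\in T$ with $w\preceq z$. Then $w$ is essential and $z\in I(w)\subseteq T$.

Let the hidden metafeatures be $m_j$, with anchor variables $y_j$. If $z$ lies in a stored target $T$, then $z\in m_j\subseteq T$ for some $j$, so $y_j\in T$ and $y_j\preceq z$. This has two consequences. First, every essential variable is equivalent to an anchor. The proposal is therefore $\{I(y_j):y_j\text{ essential}\}$, which has at most $k$ members. Second, in the definition of "essential" it suffices to let $w$ range over anchors.

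After a payment, the proposal must acquire a new set. So either some $I(y_j)$ shrinks, or some anchor becomes essential. The first event occurs at most $k(n-1)$ times. An anchor $y_j$ can stop being essential only when a new relation $y_i\prec y_j$ appears. This requires the loss of the pair $y_j\preceq y_i$, so it happens at most $k-1$ times. Each anchor therefore becomes essential at most $k$ times, and the total cost is at most $nk+k^2$.

*Lower bound.* Let $L=\lceil\log_2n\rceil$ and $k'=k-1-2L$. We may assume $k'>0$. Use anchors $y_0,\dots,y_{k-1}$, and let $X$ be the set of the other $n-k$ variables, with distinct $L$-bit names. The hidden family consists of:

- the set $m_0=\{y_0\}\cup X$;
- $2L$ *address* metafeatures, each made of its anchor and the variables of $X$ whose name has a given value in a given bit;
- $k'$ sets $m_j=\{y_j\}\cup X_j$, where the adversary decides $X_j\subseteq X$ during the game.

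The targets $m_0$ and $m_0\cup\{y_j\}$, for $1\le j<k$, are legal whatever the $X_j$ are. If the proposal fails to generate one of them, the adversary plays that target.

Otherwise the proposal has a set whose only anchor is $y_0$. For each $j\ge1$, it also has a set whose anchors are exactly $\{y_j\}$ or $\{y_0,y_j\}$. These $k$ distinct sets make up the whole proposal. Hence, for any set $R$ of anchors with $y_0\notin R$, the proposal generates at most one target whose set of anchors is $R$.

The adversary now picks a pair $(z,j)$ for which it has not yet decided whether $z\in X_j$. Consider the union of $m_j$ and the $L$ address metafeatures that omit $z$, and let $R$ be its set of anchors. This union equals $R\cup X$ if $z\in X_j$, and $R\cup(X\setminus\{z\})$ otherwise. The proposal fails to generate at least one of these two sets. The adversary decides the pair accordingly and plays that set.

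The learner pays in every round, and the adversary can continue until all $(n-k)k'$ pairs are decided. ∎
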